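# Global Noise Balance and Selection of the Stationary Distribution of Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ziyin, Li and Ueda derived a law of balance for the diffusion model of stochastic gradient descent (SGD) and used it to construct stationary distributions of a deep diagonal network. Whether training reaches these distributions from an unbalanced initialization, and which one it selects, was left undetermined. We address both questions for every width and every network with at least three layers. We first extend the law of balance by nonpolynomial charges that couple different subnetworks and are exact for any loss and any imbalance. We then prove that, from every initialization and at every noise level, each subnetwork either collapses or balances and synchronizes with the other survivors exponentially fast. This also holds for regression with independent Gaussian inputs of any dimension and nonzero target coefficients. For a scalar input, we prove convergence in law, compute the exact rate of balancing, and classify all invariant measures. The number of survivors can be random, and we find the exact threshold for losing one subnetwork. The phase transition known for two layers thus exists at every depth, at a critical noise level set by the initialization.

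## I. Introduction

A diffusion with degenerate noise can have many stationary distributions, and a formula for one of them says little until we know which trajectories reach it. Training a neural network is a problem of this kind. Let $\ell(\theta,x)$ be the per-sample loss, $L$ its mean, and $C(\theta)$ the covariance of its gradient. We study the usual diffusion model of SGD [2],

$$\mathrm d\theta=-\nabla L\,\mathrm dt+\sqrt{TC(\theta)}\,\mathrm dW_t,\tag{1}$$

where $T$ is the learning rate divided by the batch size.

Early solutions of Eq. (1) relied on simplified noise covariances [3,4]. Chen et al. [5] analyzed balanced two-layer models and showed that noise can attract SGD to sets on which part of the network vanishes. Ziyin, Li and Ueda [1] showed that the charge of a rescaling symmetry evolves without a Brownian term, which they called the law of balance. They applied it to $\ell=(vx-y)^2$ with

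$$v=\sum_{i=1}^{d_0}v_i,\qquad v_i=\prod_{k=0}^{D}u_i^{(k)},\tag{2}$$

and obtained invariant solutions of the form

$$(1-z)\,\delta(v)+z\,p_d(v).\tag{3}$$

Here the weight $z$ and the effective width $d\le d_0$ are free parameters. Their comparison of different subnetworks $v_i$ is carried out after the layers have been set exactly in balance.

Later works extend the law to exponential symmetries [6], to minima of an entropic loss [7], and to exact identities for a finite step [8]. In Ref. [6], convergence is obtained for a solvable two-layer model, or under an assumption on how the equilibrium point moves. Ref. [9] proves that noise lowers the rank of two-layer linear networks. For deep linear networks, Ref. [10] derives modewise stationary distributions assuming balanced and aligned weights, and Ref. [11] studies how large deterministic steps rebalance parallel pathways. To our knowledge, the long-time behavior of model (2) with $D\ge2$ has not been determined for unbalanced initializations.

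In this work, we extend the law of balance to pairs of subnetworks and turn it into a global convergence theorem (Section II). We then identify the limiting distribution and the conditions that select $d$ (Section III). The density $p_d$ for the square loss is due to Ref. [1]. Our contributions are the exact charges for unbalanced weights, the convergence and its rate, the classification, and the thresholds. The proofs are collected in Appendix A.

## II. Noise Balance beyond the Rescaling Symmetry

Throughout, $D\ge2$, the initialization is deterministic, and there is no weight decay. We write

$$q=\frac{D-1}{D+1},\qquad \nu=\frac{D}{2(D-1)}>\frac12 .$$

### A. A Complete Law of Balance

A *block* is a group of weights that enters $\ell$ only through the number $v$ of Eq. (2). The loss may be nonlinear and may have other parameters. We assume that the mean and covariance of its gradient with respect to $v$ and those parameters are smooth. Put

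$$b=\mathbb E[\partial_v\ell],\qquad \sigma^2=T\,\mathrm{Var}[\partial_v\ell],\qquad h=-b/\sigma^2,$$

and suppose that $\sigma>0$. By the chain rule, Eq. (1) can be realized, with the same generator, so that one scalar process $Z$ drives the whole block. In the *noise clock* $s=\int_0^t\sigma^2\,\mathrm dt$,

$$\mathrm du_i^{(k)}=\frac{\partial v_i}{\partial u_i^{(k)}}\,\mathrm dZ,\qquad Z_s=B_s+\int_0^s h\,\mathrm ds',\tag{4}$$

where $B$ is a standard Brownian motion.

Fix one subnetwork. After permuting its weights and flipping an even number of signs, we may call them $w_0,\dots,w_D$ with

$$|w_0|\le w_1\le\dots\le w_D .$$

The subnetwork is *free* if $w_0+w_1>0$ and *locked* if $w_0+w_1=0$. The dynamics preserves the ordering and this distinction. For Lebesgue-almost every initialization, all subnetworks are free.

In this notation, the law of balance of Ref. [1] reads

$$\frac{\mathrm d}{\mathrm ds}(w_k^2-w_l^2)=-(w_k^2-w_l^2)\prod_{j\ne k,l}w_j^2 .\tag{5}$$

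It shows that the quantities

$$c_k=w_k^2-w_0^2,\qquad a=\prod_{k=2}^D\sqrt{w_k^2-w_1^2}\tag{6}$$

are nonincreasing. We call $a$ the *imbalance*. Equation (5) does not force these quantities to vanish, because the rate can be integrable in time. It also does not relate different subnetworks. For this purpose, define

$$P(\xi)=\prod_{k=1}^D\sqrt{\xi^2+c_k},\qquad P_k(\xi)=\prod_{\substack{1\le l\le D\\ l\ne k}}\sqrt{\xi^2+c_l},\qquad \tau=\int_{w_0}^\infty\frac{\mathrm d\xi}{P(\xi)} .$$

**Theorem 1.** *For any loss and any free subnetwork, $\tau$ is finite and*

$$\mathrm d\tau=-\mathrm dZ+H\,\mathrm ds,\qquad H=\frac12\sum_{\substack{1\le k,l\le D\\k\ne l}}P_k(w_0)^2\int_{w_0}^\infty\frac{\xi^2\,\mathrm d\xi}{(\xi^2+c_l)P(\xi)}\ \ge\ \frac1{2(D-1)\tau}.\tag{7}$$

*In particular, any two free subnetworks of a block obey $\mathrm d(\tau_i-\tau_j)/\mathrm ds=H_i-H_j$, with no Brownian term.*

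At a generic point, the $c_k$ and the differences $\tau_i-\tau_j$ give $(D+1)d_0-1$ independent functions of the block without a Brownian term. This is the largest possible number.

For balanced weights, $\tau$ is a multiple of the variable $v_i^{-q}$ used in Ref. [1]. Related changes of variable underlie the mirror-descent description of diagonal networks [12,13]. What we need is that the drift $H$ stays positive for arbitrary imbalance and for either sign of $v_i$.

### B. Convergence to Balance

We say that $Z$ has a *persistent drift* if, for some $\kappa>0$,

$$Z_s-Z_{s'}\ge\kappa(s-s')-o(s)\quad\text{as }s\to\infty,\text{ uniformly in }0\le s'\le s .\tag{8}$$

This holds, for example, if $Z_s/s$ has a positive limit. A subnetwork *collapses* if $w_0\to0$, and *survives* otherwise.

**Theorem 2.** *For any loss, consider the event that $s\to\infty$, that $h$ is bounded along the trajectory, and that (8) holds. Almost surely on this event:*

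1. *Every locked subnetwork collapses. In a collapsing subnetwork, $w_0,w_1\to0$, the other weights converge, and $\int_0^\infty|v_i|\,\mathrm ds<\infty$.*
2. *A free subnetwork that collapses has $a(\infty)\ge2\limsup_{s\to\infty}Z_s/s$.*
3. *A surviving subnetwork is eventually positive, and both $c_D$ and $c_D/w_0^2$ tend to zero exponentially in $s$.*
4. *For any two survivors, $\tau_i-\tau_j$ and $v_i^{-q}-v_j^{-q}$ tend to zero exponentially in $s$.*

The next result verifies these hypotheses from conditions on the loss alone.

**Theorem 3.** *Let the parameters consist of $J$ blocks with outputs $v^1,\dots,v^J$. Suppose that there are constants $K,\varepsilon>0$ such that, on $\mathbb R^J$ and for all $j,l$,*

$$K^{-1}\le\sigma_j\le K\sigma_l,\qquad |h_j|\le K,\qquad h_j>0\ \text{ whenever }v^j\le\varepsilon .\tag{9}$$

*Then, for every initialization, Eq. (1) has a global solution, and the hypotheses of Theorem 2 hold almost surely in every block. The exponential convergence also holds in the time $t$.*

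Condition (9) does not require convexity. If it holds for one $T>0$, it holds for all $T>0$.

**Example: deep diagonal regression.** Let $\ell=(\sum_jv^jx_j-y)^2$, with independent $x_j\sim\mathcal N(0,\gamma_j)$ and $\gamma_j>0$. Let $y$ equal $\sum_jv_*^jx_j$ plus independent centered noise of variance $\varsigma^2>0$. Suppose that all $v_*^j\neq0$, so that we may take $v_*^j>0$ after changing signs. With $e_j=v^j-v^j_*$,

$$b_j=2\gamma_je_j,\qquad \sigma_j^2=4T\gamma_j\Big(\gamma_je_j^2+\sum_l\gamma_le_l^2+\varsigma^2\Big).$$

Hence (9) holds in every input dimension.

## III. Stationary Distribution of the Analytical Model

We now take a single block. We assume (9) and

$$|h'(v)|+|(\sigma^{-2})'(v)|\le K/(1+|v|).\tag{10}$$

For the square loss, we use the notation of Ref. [1]: $\beta_1=\mathbb E[x^2]$, $\beta_2=\mathbb E[xy]$, $\alpha_1=\mathrm{Var}[x^2]$, $\alpha_2=\mathrm{Cov}(x^2,xy)$ and $\alpha_3=\mathrm{Var}[xy]$. Then

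$$b=2(\beta_1v-\beta_2),\qquad\sigma^2=4T(\alpha_1v^2-2\alpha_2v+\alpha_3).$$

Both assumptions hold in the main case of that paper, namely $\Delta=\alpha_1\alpha_3-\alpha_2^2>0$ and $\beta_2>0$. They also hold for the logistic loss on a finite dataset in which $xy$ takes both signs and has positive mean.

### A. Global Convergence

Let $p_0$ be the point mass at zero. For $m\ge1$, define a probability density on $(0,\infty)$ by

$$p_m(v)\propto\frac{1}{v^{3D/(D+1)}\sigma^2(v)}\exp\left(\frac{2m^q}{D+1}\int_1^v\frac{h(y)\,\mathrm dy}{y^{2D/(D+1)}}\right).\tag{11}$$

The *effective width* $d$ is the number of surviving subnetworks. It is a random variable.

**Theorem 4.** *For every width, every $T>0$ and every initialization:*

1. *The empirical distribution of $v$ over $[0,t]$ converges weakly to $p_d$ almost surely. The law of $v(t)$ converges weakly to $\sum_{m=0}^{d_0}\mathbb P(d=m)\,p_m$.*
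2. *In a surviving subnetwork, every difference $w_k^2-w_l^2$ that is initially nonzero satisfies, almost surely,*
$$\lim_{t\to\infty}\frac1t\log|w_k^2-w_l^2|=-\int_0^\infty\sigma^2(v)\,(v/d)^{2q}\,p_d(v)\,\mathrm dv\ \in(-\infty,0).$$

*Moreover, the invariant probability measures of Eq. (1) are exactly the mixtures of measures of the following form. In $m$ of the subnetworks, where $0\le m\le d_0$, all weights have magnitude $(v/m)^{1/(D+1)}$ with $v\sim p_m$, and have fixed signs with positive product. Every other subnetwork is fixed at a point with at least two zero weights.*

### B. Nonequilibrium Phase Transition at Every Depth

Define the positive constants

$$\kappa_m=-\frac{\int b\,\mathrm dp_m}{\int\sigma^2\,\mathrm dp_m},\qquad m\ge0 .\tag{12}$$

In particular, $\kappa_0=h(0)$.

**Theorem 5.** *Suppose that exactly $n\ge1$ subnetworks are free, with initial imbalances $a_1,\dots,a_n$.*

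1. *Almost surely $d\le n$, and every free subnetwork that collapses has $a_i>2\kappa_d$. Hence $d=n$ almost surely if $\max_ia_i\le2\min_{m<n}\kappa_m$.*
2. *For every such initialization, $\mathbb P(d=n)>0$.*
3. *If the largest $a_i$ is attained by only one subnetwork, then*
$$\mathbb P(d=n-1)>0\iff\max_ia_i>2\kappa_{n-1}.$$

Thus almost every sufficiently small initialization selects $z=1$ and $d=d_0$ in Eq. (3). Subnetworks that start with the wrong sign change sign and survive. Exactly balanced subnetworks of the wrong sign behave differently, since they are locked. In the opposite direction, there is an open set of initializations for which $d$ is nondegenerate and, with positive probability, the weights never balance.

**Corollary 5.1.** *Consider the square loss with $\Delta>0$ and $\beta_2>0$.*

1. *Let $d_0=1$, with a free initialization of imbalance $a$. Collapse has positive probability if and only if*
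$$T>T_c=\frac{\beta_2}{\alpha_3\,a},\tag{13}$$
*where $T_c=\infty$ if $a=0$. Its probability is always less than one.*
2. *Let $d_0\ge2$ and let $T$ be sufficiently small. For almost every initialization, $d=d_0$ almost surely if and only if $\max_ia_i\le2\kappa_{d_0-1}$. The threshold satisfies*
$$\lim_{T\to0}2\kappa_{d_0-1}=D\left(\frac{\beta_2}{(d_0-1)\beta_1}\right)^{q}.$$

At $D=1$ the product defining $a$ is empty, and Eq. (13) becomes the critical value $\beta_2/\alpha_3$ of Ref. [1]. For deeper networks, balanced weights have $a=0$, so the transition cannot be seen from balanced initializations.

## IV. Conclusion

The charges $\tau_i-\tau_j$ complete the law of balance for deep diagonal blocks and lead to convergence from every initialization. For a scalar input, the limit is a mixture of explicit distributions, and the initial imbalances control which effective widths occur. Our results concern the diffusion (1) and products of scalar weights. We have not treated finite step sizes or matrix-valued layers, and we do not compute the probabilities $\mathbb P(d=m)$ above the threshold.

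## Appendix A: Theoretical Considerations

Time is measured by $s$ unless stated otherwise. The positive constants $K$ and $\epsilon$ may change from line to line. In pathwise arguments they may depend on the trajectory. We write $r=w_0$, and $P_k$ without an argument means $P_k(r)$.

### 1. Background

We use three standard results.

**(F1) Change of drift** [14]. Suppose that, under two laws, $Z$ is a Brownian motion plus bounded progressively measurable drifts $h$ and $\tilde h$. Then the laws are equivalent on every finite time interval. On the infinite interval, their restrictions to $\{\int_0^\infty(h-\tilde h)^2\mathrm ds<\infty\}$ are equivalent. The second statement follows by applying Girsanov's theorem up to the time at which the integral reaches $k$, for each integer $k$.

**(F2) One-dimensional diffusions** [15, Ch. 23]. Let $\mathrm dX=\mathrm dB+\mu(X)\mathrm ds$ on $(0,\infty)$, with $\mu$ smooth, and put $\pi\propto\exp(2\int\mu)$. Suppose that $\pi$ is integrable and $1/\pi$ is nonintegrable at both ends. Then $X$ is recurrent, time averages of $\pi$-integrable functions converge almost surely to their $\pi$-means, and the law of $X$ converges to $\pi$ in total variation from every point. For bounded continuous $F>0$, the same holds in the clock $\int F(X)\mathrm ds$, with density proportional to $F\pi$.

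**(F3) Support theorem** [16]. Consider $\mathrm dw=V_0(w)\mathrm ds+V_1(w)\circ\mathrm dB$ with smooth coefficients. Take a solution of $\dot w=V_0+\dot zV_1$ on a compact interval, with the same initial point and piecewise constant $\dot z$. Then the diffusion stays within any given distance of this solution with positive probability. Unbounded coefficients are handled by a cutoff outside a large ball.

We also record the basic properties of Eq. (4). For $k\ne l$,

$$\mathrm d(w_k\pm w_l)=\pm(w_k\pm w_l)\prod_{j\ne k,l}w_j\;\mathrm dZ .\tag{A1}$$

These equations are linear, so each $w_k\pm w_l$ keeps its sign or stays zero. This preserves the ordering and the distinction between free and locked. Itô's product rule then gives Eq. (5). In particular,

$$\mathrm dr=P(r)\,\mathrm dZ,\qquad\mathrm dc_k=-c_kP_k^2\,\mathrm ds .\tag{A2}$$

Since $c_k\le c_k(0)$, a subnetwork can explode only if $|r|\to\infty$. When $Z$ is Brownian this is impossible, because $r$ is a continuous local martingale. By (F1), for any driver with bounded drift, the subnetwork exists for all $s$ and is an adapted functional of $Z$.

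### 2. Proof of Theorem 1

For a free subnetwork, either $c_1>0$ or $r>0$. Thus $P>0$ on $[r,\infty)$, and $\tau<\infty$ because $D\ge2$. Itô's formula and (A2) give $\mathrm d\tau=-\mathrm dZ+H\,\mathrm ds$ with

$$2H=P'(r)+\sum_kP_k^2\int_r^\infty\frac{c_k\,\mathrm d\xi}{(\xi^2+c_k)P(\xi)} .$$

We have $P'(r)=\sum_kP_k^2\,r/P(r)$. Integrating the derivative of $\xi/P(\xi)$ gives

$$\frac r{P(r)}=\int_r^\infty\Big(\sum_{l=1}^D\frac{\xi^2}{\xi^2+c_l}-1\Big)\frac{\mathrm d\xi}{P(\xi)} .$$

Substitution yields the formula for $H$ in Eq. (7).

For the lower bound, put $G(\xi)=\sum_{l\ge2}\xi^2/(\xi^2+c_l)$. Using $c_1\le c_l$ and then the Cauchy–Schwarz inequality twice,

$$\frac1{P_1(r)}=\int_{|r|}^\infty\sum_{l\ge2}\frac{\xi\sqrt{\xi^2+c_1}}{\xi^2+c_l}\frac{\mathrm d\xi}{P}\le\int_{|r|}^\infty\frac{\sqrt{(D-1)G}}{P}\,\mathrm d\xi\le\Big((D-1)\,\tau\int_r^\infty\frac GP\,\mathrm d\xi\Big)^{1/2}.$$

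The terms with $k=1$ in Eq. (7) give $2H\ge P_1^2\int_r^\infty G/P$. Hence $2(D-1)H\tau\ge1$. ∎

### 3. Proof of Theorem 2

If $w_1>w_0$, define $\tau^-=\int_{-\infty}^r\mathrm d\xi/P$. Theorem 1, applied to $(-r,-Z)$, shows that $\tau^--Z$ is increasing, at a rate of at least $1/(2(D-1)\tau^-)$.

**Lemma 1.**

(i) *If $r>0$, then $(r+\sqrt{c_D})^{1-D}\le(D-1)\tau\le r^{1-D}$.*

(ii) *If $r>0$ and $c_D\le r^2$, then each of $H\tau/\nu$, $(D-1)\tau r^{D-1}$ and $(D-1)\tau v_i^q$ equals $1+O(c_D/r^2)$.*

(iii) *If $r<0$, then $|r|P_k/w_l\le1/\tau^-$ for all distinct $k,l\ge1$. In particular, $|r|^{D-1}\le1/\tau^-$.*

(iv) *For a free subnetwork, $2H\le\sum_kP_k$ if $r\ge0$, and $2H\le\sum_kP_k+D(D-1)\tau/(\tau^-)^2$ if $r<0$.*

*Proof.* For (i), use $\xi^D\le P(\xi)\le(\xi+\sqrt{c_D})^D$. For (ii), note that all three quantities equal one when $c_D=0$, and that $\xi^2+c_k=\xi^2(1+O(c_D/r^2))$ uniformly for $\xi\ge r$. For (iii), integrate the reciprocal of the bound $P(\xi)\ge\xi^2P_k(r)/w_l$, valid for $|\xi|\ge|r|$.

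For (iv), observe that for $\xi>0$,

$$\sum_{l\ne k}\frac{\xi^2}{(\xi^2+c_l)P(\xi)}\le-\frac{\mathrm d}{\mathrm d\xi}\frac1{P_k(\xi)} .$$

So the range $\xi\ge|r|$ contributes at most $\sum_kP_k$ to $2H$. If $r<0$, the range $|\xi|\le|r|$ remains. There, (iii) gives $P_k(r)^2\xi^2/(\xi^2+c_l)\le P_k^2r^2/w_l^2\le(\tau^-)^{-2}$. ∎

We now work on the event in the theorem. There $Z_s=O(s)$, because $h$ is bounded.

**Step 1: negative values.** If $w_1=w_0$, then $r\ge0$ at all times. Otherwise, $\tau^-\ge Z_s\ge\kappa s/2$ for large $s$. By Lemma 1(iii), the negative part of $r$ is therefore $O(s^{-1/(D-1)})$.

A locked subnetwork has $r=-w_1\le0$, so it collapses. Its weights converge because the $c_k$ are monotone. Either $v_i\equiv0$, or Lemma 1(iii) gives $|v_i|\le w_1w_2/\tau^-=O(s^{-1-1/(D-1)})$, which is integrable.

For a free subnetwork, Lemma 1(iv) gives, for all large $s'\le s$,

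$$\tau(s)\le\tau(s')-(Z_s-Z_{s'})+\frac12\int_{s'}^s\sum_kP_k\,\mathrm du+K\int_{s'}^s\frac{\tau(u)}{u^2}\,\mathrm du .\tag{A3}$$

**Step 2: free subnetworks that collapse.** Suppose that $r\to0$. All weights then converge. Since $P_1^2\ge c_1^{D-1}$, Eq. (A2) forces $c_1\to0$. Hence $w_1\to0$ and $\sum_kP_k\to a(\infty)$.

The kernel $u^{-2}$ is integrable at infinity, so Gronwall's inequality applied to (A3) gives $\tau=O(s)$. Inserting this into (A3) gives

$$0\le\tau(s)\le-Z_s+\tfrac12a(\infty)s+o(s).$$

This proves item 2. In particular $a(\infty)>0$, so $c_2(\infty)>0$, and (A2) gives $\int P_2^2\,\mathrm ds<\infty$. The weights $w_2,\dots,w_D$ have positive limits, so $\int w_1^2\,\mathrm ds<\infty$. As $|v_i|\le Kw_1^2$, item 1 follows.

**Step 3: survivors have $c_D\to0$.** By Step 1, a survivor is free and has $\limsup r>0$. Suppose that $\int|r|^{2D-2}\mathrm ds<\infty$. For a rational $\delta>0$, choose a smooth function $\phi$ equal to zero below $\delta/2$ and to one above $\delta$.

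The drift and diffusion coefficients of $\phi(r)$ are bounded, and they vanish outside a set of times of finite measure. Hence $\phi(r)$ converges almost surely. Its limit is zero, because $\liminf|r|=0$. Thus $\limsup r\le\delta$ for every $\delta$, a contradiction.

Therefore $\int|r|^{2D-2}\mathrm ds=\infty$. Since $P_D^2\ge|r|^{2D-2}$, Eq. (A2) gives $c_D\to0$.

**Step 4: exponential balance.** By Lemma 1(i) and Steps 1 and 3, we can choose $M$ with two properties. First, $\tau\le M$ at arbitrarily large times. Second, at all large times, $\tau\ge M$ implies $\sum_kP_k\le\kappa$.

For large $s$, let $s'\le s$ be the last time at which $\tau\le M$. Equations (8) and (A3) give

$$\tau(s)\le M+o(s)+K\int_1^s\tau(u)u^{-2}\,\mathrm du .$$

By Gronwall's inequality, $\tau=o(s)$. At a large time, $r\le0$ would imply $\tau\ge\tau^-\ge\kappa s/2$. Hence $r>0$ eventually.

By Eq. (7), $\int_0^sH=Z_s+o(s)$, which lies between two positive multiples of $s$ for large $s$. Lemma 1(iv) gives $H\le Kr^{D-1}+o(1)$. By the Cauchy–Schwarz inequality, $\int_0^s|r|^{2D-2}\ge\epsilon s$ for large $s$. Thus $c_D$ decays exponentially.

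Lemma 1(i) and $\tau=o(s)$ give $r+\sqrt{c_D}\ge s^{-1/(D-1)}$ eventually. So $c_D/r^2$ also decays exponentially, which proves item 3. By Lemma 1(ii), for large $s$,

$$H=\frac{\nu+O(e^{-\epsilon s})}{\tau},\qquad\epsilon s\le\int_0^s\frac{\mathrm du}\tau\le Ks .\tag{A4}$$

**Step 5: synchronization.** For two survivors, let $\delta=\tau_i-\tau_j$. By Theorem 1 and (A4),

$$\frac{\mathrm d\delta}{\mathrm ds}=-\frac{\nu\,\delta}{\tau_i\tau_j}+R(s),\qquad\int_s^\infty|R|=O(e^{-\epsilon s}).$$

Hence $|\delta|\le K$. By (A4), there is $\lambda\in(0,1)$ such that $\int_{\lambda s}^s\mathrm du/\tau_i\ge\epsilon s$ for large $s$.

With $y=1/\tau_i$, we have $1/(\tau_i\tau_j)\ge y^2/(1+Ky)$, which is convex and increasing in $y\ge0$. Jensen's inequality shows that $\int_{\lambda s}^s\mathrm du/(\tau_i\tau_j)$ grows at least linearly. Variation of constants gives

$$|\delta(s)|\le Ke^{-\epsilon s}+\int_{\lambda s}^\infty|R| ,$$

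so $\delta$ decays exponentially. Lemma 1(ii) and $\tau=o(s)$ transfer this to $v_i^{-q}-v_j^{-q}$. ∎

The proof uses only Eq. (4) and the stated properties of $Z$. It therefore applies to any finite family of subnetworks with a common driver, whether or not they influence its drift.

### 4. Proof of Theorem 3

Let $\zeta$ be the explosion time in the clock $t$. By (9), the noise clocks of the blocks run at comparable rates. If one of them stayed bounded as $t\uparrow\zeta$, all would, and the weights would stay bounded by Section A.1. Then $\zeta=\infty$, contradicting $s\ge K^{-2}t$. Thus all the clocks diverge.

Fix a block. Let $\tau_*$ be the minimum of $\tau_i$ over its free subnetworks, and define $\tau_*^-$ in the same way over those with $w_1>w_0$. An empty minimum is infinite. When $\tau_*$ is finite, $\tau_*+Z=\min_i(\tau_i+Z)$ is absolutely continuous. By Theorem 1, its derivative is at least $1/(2(D-1)\tau_*)$ almost everywhere.

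Let $E_M$ be the measure of $\{u\in[s',s]:\tau_*(u)\le M\}$. If this set is nonempty and $s''$ is its last point, then

$$Z_{s''}-Z_{s'}\ge\frac{E_M}{2(D-1)M}-M .\tag{A5}$$

Since $|h|\le K$ and $\max_{u\le s}|B_u|=o(s)$, it follows that

$$E_M\le2(D-1)MK(s-s')+o(s).\tag{A6}$$

The same bound holds for $\tau_*^-$. Here and below, the error terms are uniform in $s'$.

By Lemma 1(i) and $c_k\le c_k(0)$, there is a finite function $\Lambda(M)$, tending to zero as $M\to\infty$, such that

$$\tau_*>M\ \Rightarrow\ v\le\Lambda(M),\qquad\tau_*^->M\ \Rightarrow\ v\ge-\Lambda(M).$$

Apply (A6) in every block with a sufficiently small value $M_0$, and use the comparability of the clocks. In the clock of the fixed block, the vector $(v^1,\dots,v^J)$ then spends at least $(s-s')/2-o(s)$ of the interval $[s',s]$ in a fixed compact cube. As $\sigma$ is bounded on the cube, $\zeta=\int_0^\infty\sigma^{-2}\mathrm ds=\infty$.

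Now choose $M$ with $\Lambda(M)\le\varepsilon$. When $\tau_*>M$, condition (9) gives $h>0$. If the outputs also lie in the cube, compactness gives $h\ge h_0>0$. Therefore

$$Z_s-Z_{s'}\ge\tfrac12h_0(s-s')-(h_0+K)E_M-o(s).$$

Moreover, $h>0$ on $(s'',s]$, or on all of $[s',s]$ if $s''$ does not exist. So (A5) also gives

$$Z_s-Z_{s'}\ge\frac{E_M}{2(D-1)M}-o(s).$$

The convex combination of these two inequalities that eliminates $E_M$ is (8). Finally, $s\ge K^{-2}t$ converts exponential decay in $s$ into exponential decay in $t$. ∎

### 5. Proof of Theorem 4

**A reference process.** Introduce a balanced subnetwork that follows $Z$ but does not contribute to $v$:

$$\mathrm d\rho=\rho^D\mathrm dZ,\qquad\rho(0)=1,\qquad\tau^\circ=\frac{\rho^{1-D}}{D-1},\qquad V_m=m\rho^{D+1}.$$

Let $\mathbb Q_m$ be the law under which $Z$ has drift $h(V_m)$. Under this law,

$$\mathrm d\tau^\circ=-\mathrm dB+\big(\nu/\tau^\circ-h(V_m)\big)\mathrm ds,\qquad\pi_m(\tau)\propto\tau^{2\nu}\exp\Big(-2\int^\tau h(V_m)\,\mathrm d\tau'\Big).$$

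We have $2\nu>1$, the function $h$ is bounded, and $h(V_m)\to h(0)>0$ as $\tau\to\infty$. Thus (F2) applies, and $\tau^{-2}$ is $\pi_m$-integrable.

In the clock $\tilde t=\int\sigma^{-2}(V_m)\mathrm ds$, the stationary law of $V_m$ is $p_m$. For $m\ge1$, this follows from the substitution $\tau=(v/m)^{-q}/(D-1)$. The ergodic theorem and an integration by parts give

$$\frac{Z_s}s\to\int h(V_m)\,\mathrm d\pi_m=\kappa_m=\int\frac\nu\tau\,\mathrm d\pi_m>0\qquad\mathbb Q_m\text{-a.s.}\tag{A7}$$

In Itô's formula for $\log\tau^\circ$, the drift and the rate of quadratic variation are both $\pi_m$-integrable. Hence $s^{-1}\log\tau^\circ$ converges almost surely. By recurrence, the limit is zero:

$$\log\tau^\circ=o(s)\qquad\mathbb Q_m\text{-a.s.}\tag{A8}$$

**Comparison.** Consider any driver satisfying the hypotheses of Theorem 2. The reference subnetwork is free and has $a=0$, so it survives. For each survivor $i$,

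$$|\log(\tau_i/\tau^\circ)|\le|\tau_i-\tau^\circ|\,(1/\tau_i+1/\tau^\circ).$$

By Theorem 2, Eq. (A4) and Lemma 1(ii), the function $|\log(v_i/\rho^{D+1})|$ is integrable at infinity.

Let $F$ be bounded, with $|F'(v)|\le K/(1+|v|)$. For large $s$,

$$|F(v)-F(V_d)|\le K\sum_{i\text{ collapses}}|v_i|+K\sum_{i\text{ survives}}|\log(v_i/\rho^{D+1})| .$$

Consequently,

$$\int_0^\infty|F(v)-F(V_d)|\,\mathrm ds<\infty .\tag{A9}$$

By Theorem 3, this applies to SGD. Take $F=h$, which is bounded, and use (F1). The law of $Z$ restricted to $\{d=m\}$ is then absolutely continuous with respect to $\mathbb Q_m$. So all almost-sure statements under $\mathbb Q_m$ hold on $\{d=m\}$.

In particular, $Z_s/s\to\kappa_d$. Also, by (A8) and Theorem 2, every weight of a survivor satisfies

$$w_k/\rho=1+O(e^{-\epsilon s}),\qquad\rho=e^{o(s)} .\tag{A10}$$

It follows that $w_k-\rho\to0$ and $v-V_d\to0$.

**Time averages and rate.** Apply (A9) to $F=\sigma^{-2}$ and to $F=f\sigma^{-2}$, where $f\in C_c^1(\mathbb R)$. The ergodic theorem gives

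$$\frac st\to\int\sigma^2\,\mathrm dp_d,\qquad\frac1t\int_0^tf(v)\,\mathrm dt'\to\int f\,\mathrm dp_d .$$

A countable dense family of such $f$ gives convergence of the empirical distribution.

By (A10), the rate in Eq. (5) is $\rho^{2D-2}(1+o(1))$ for a survivor. The function $\rho^{2D-2}=(V_d/d)^{2q}$ is a multiple of $(\tau^\circ)^{-2}$, and so is $\pi_d$-integrable. The ergodic theorem gives item 2.

**Convergence in law.** On $\{d=0\}$ we have $v\to0$. Fix $m\ge1$, and let $Y$ denote $V_m$ in the clock $\tilde t$. On $\{d=m\}$, Eq. (A9) shows that $t-\tilde t$ has a finite limit $\chi$. Thus

$$v(t)=Y(t-\chi+o(1))+o(1).$$

Under any probability law absolutely continuous with respect to $\mathbb Q_m$, the shifted path $Y(t+\cdot)$ converges in total variation to the stationary path. To see this, approximate the density of the law of $Y$ in $L^1$ by one that depends on a finite time interval. Then use the Markov property and (F2).

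Apply this after conditioning on an event $\{d=m,\ k\delta\le\chi<(k+1)\delta\}$ of positive probability, where $k\in\mathbb Z$ and $\delta>0$. The conditional law of $Y(t-k\delta)$ tends to $p_m$. For large $t$, its distance from $v(t)$ is at most $o(1)$ plus the oscillation of $Y$ on $[t-(k+2)\delta,\,t-(k-1)\delta]$.

The law of this oscillation tends to that of a stationary path on an interval of length $3\delta$. Sum over $k$ and let $\delta\to0$. Since the paths are continuous, the conditional law of $v(t)$ given $d=m$ tends to $p_m$. This completes item 1.

**Invariant measures.** A subnetwork with two zero weights does not move. Balanced positive subnetworks of equal size remain so, by uniqueness of solutions. The listed measures are therefore invariant.

Let $\mathcal M$ be the union of their supports, which is a closed set. By Theorem 2 and (A10), $\mathrm{dist}(\theta(t),\mathcal M)\to0$ almost surely from every initial point. Hence every invariant probability measure is carried by $\mathcal M$.

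From each point of $\mathcal M$, the law of $\theta(t)$ converges to one of the listed measures, by (F2). Integrating this convergence against an invariant measure represents that measure as a mixture of the listed ones. ∎

### 6. Proof of Theorem 5

We need a local stability estimate. Its mechanism is the stochastic attractivity of Ref. [5].

**Lemma 2.** *Let the driver $Z$ have a uniformly bounded drift and satisfy $Z_s/s\to\lambda>0$ almost surely. Let $w^*=(0,0,w_2^*,\dots,w_D^*)$ have $a^*=\prod_{k\ge2}w_k^*>2\lambda$. For every neighborhood $U$ of $w^*$, there is an open neighborhood $U'$ such that a subnetwork started in $U'$ collapses to a point of $U$ with probability at least $1/2$.*

*Proof.* Put $A=\prod_{k\ge2}w_k$. Stop when $(w_2,\dots,w_D)$ leaves a small ball around $(w_2^*,\dots,w_D^*)$ on which $|A-a^*|\le\delta$. There is a constant $K$, independent of the initial point, such that with probability at least $1/2$, up to the stopping time,

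$$|Z_s|\le(\lambda+\delta)s+K,\qquad\Big|\int_0^s(A-a^*)\,\mathrm dB\Big|\le\tfrac12\delta^2s+K .$$

The first bound follows from $Z_s/s\to\lambda$, and the second from the exponential martingale inequality. By (A1),

$$(w_1\pm w_0)(s)=(w_1\pm w_0)(0)\exp\Big(\pm\int_0^sA\,\mathrm dZ-\frac12\int_0^sA^2\,\mathrm du\Big).$$

On the above event, the exponent is at most $K+(a^*\lambda-(a^*)^2/2+O(\delta))s$. For small $\delta$, this gives $w_1(s)\le Kw_1(0)e^{-\epsilon s}$, with constants independent of the initial point.

For $k\ge2$ we have $P_k\le Kw_1$. By (A2), $w_k^2=c_k+w_0^2$ therefore changes by only $O(w_1(0)^2)$. If $U'$ is small enough, the stopping time is infinite and the limit lies in $U$. ∎

**Item 1.** Locked subnetworks collapse, so $d\le n$. We showed above that $Z_s/s\to\kappa_d$. By Theorem 2, a free subnetwork that collapses has $a(\infty)\ge2\kappa_d>0$.

In a free subnetwork $w_1,\dots,w_D$ are positive. Thus $w_0$ has positive quadratic variation and is not identically zero. Equation (5) now gives the strict inequality $a(0)>a(\infty)$.

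**Item 2.** Let $\mathbb B_\lambda$ be the law of $Z_s=B_s+\lambda s$. By (F1), any set of states reached at a fixed time $s$ with positive probability under $\mathbb B_\lambda$ is also reached with positive probability under SGD. The Markov property in the clock $s$ allows us to concatenate such steps.

Choose $2\lambda>\max_ia_i$. By Theorem 2, under $\mathbb B_\lambda$ all free subnetworks survive, and their imbalances tend to zero. At some finite time, with positive probability, all of these imbalances are below $2\min_{m<n}\kappa_m$. From such a state, item 1 gives $d=n$.

**Item 3.** Necessity follows from item 1. For sufficiency, let subnetwork 1 have the largest imbalance, and choose $\lambda$ with

$$\max\{2\kappa_{n-1},a_2,\dots,a_n\}<2\lambda<a_1 .$$

From the initial weights of subnetwork 1, define $w^*$ by $w_0^*=w_1^*=0$ and $w_k^*=(w_k^2-w_1^2)^{1/2}$ for $k\ge2$. Then $a^*=a_1$.

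By (A7), Lemma 2 applies under $\mathbb Q_{n-1}$. It gives an open neighborhood $U_1$ of $w^*$ from which collapse has $\mathbb Q_{n-1}$-probability at least $1/2$. Apply the lemma again under $\mathbb B_\lambda$, with target $U_1$, to obtain a neighborhood $U_2$. We proceed in three stages.

*First, subnetwork 1 reaches $U_2$ with positive probability.* For Brownian $Z$, the control system in (F3) is

$$\dot w=\dot z\,\nabla v_1-\tfrac14\nabla|\nabla v_1|^2 .$$

A large control acting for a short time approximates the flow $\dot w=\pm\nabla v_1$, which conserves every $w_k^2-w_l^2$. If $c_1=0$, this flow comes arbitrarily close to $w^*$.

If $c_1>0$, the flow reaches $w_0=0$. From there, take $\dot z=0$. Then $w_0$ stays zero, and $\mathrm dw_k^2/\mathrm ds=-\prod_{j\ge1}w_j^2$ for every $k\ge1$. Thus $w_k^2-w_1^2$ is constant and $w_1\to0$, so $w\to w^*$.

Continuous dependence on the initial point, (F3) and (F1) prove the claim. During this stage the other imbalances cannot increase.

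*Second, use $\mathbb B_\lambda$.* With probability at least $1/2$, subnetwork 1 converges to a point of $U_1$. Almost surely, the other free subnetworks survive, since their imbalances are below $2\lambda$. Hence SGD reaches, with positive probability, a state in which subnetwork 1 lies in $U_1$ and all other free imbalances are below $2\kappa_{n-1}$.

*Third, restart from such a state and use $\mathbb Q_{n-1}$,* with the reference process reset to $\rho=1$. With probability at least $1/2$, subnetwork 1 collapses. By (A7) and Theorem 2, the other $n-1$ free subnetworks survive. On this event, (A9) gives

$$\int_0^\infty\big(h(v)-h(V_{n-1})\big)^2\,\mathrm ds<\infty .$$

By (F1), the event also has positive probability under SGD. ∎

### 7. Proof of Corollary 5.1

For item 1, apply Theorem 5 with $n=1$ and $2\kappa_0=2h(0)=\beta_2/(T\alpha_3)$.

For item 2, let $m\ge1$. We can write $\pi_m\propto\tau^{2\nu}e^{-\Phi_m(\tau)/T}$, where $\Phi_m'=2Th(V_m)$ is bounded and independent of $T$. The function $\Phi_m$ grows linearly at infinity. It decreases and then increases, with its unique minimum at $V_m=\beta_2/\beta_1$. Laplace's method applied to the last integral in (A7) gives

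$$\kappa_m\to\frac D2\Big(\frac{\beta_2}{m\beta_1}\Big)^q\qquad(T\to0).$$

These limits strictly decrease with $m$, while $\kappa_0\to\infty$. Thus $\min_{m<d_0}\kappa_m=\kappa_{d_0-1}$ for small $T$. For almost every initialization, all subnetworks are free and their imbalances are distinct. Items 1 and 3 of Theorem 5 complete the proof. ∎

## References

[1] L. Ziyin, H. Li and M. Ueda, *Noise balance and stationary distribution of stochastic gradient descent*, arXiv:2308.06671.

[2] Q. Li, C. Tai and W. E, *Stochastic modified equations and dynamics of stochastic gradient algorithms I: Mathematical foundations*, J. Mach. Learn. Res. 20 (2019).

[3] S. Mandt, M. D. Hoffman and D. M. Blei, *Stochastic gradient descent as approximate Bayesian inference*, J. Mach. Learn. Res. 18 (2017).

[4] T. Mori, L. Ziyin, K. Liu and M. Ueda, *Power-law escape rate of SGD*, ICML (2022).

[5] F. Chen, D. Kunin, A. Yamamura and S. Ganguli, *Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks*, arXiv:2306.04251.

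[6] L. Ziyin, M. Wang, H. Li and L. Wu, *Parameter symmetry and noise equilibrium of stochastic gradient descent*, NeurIPS (2024), arXiv:2402.07193.

[7] L. Ziyin, Y. Xu and I. Chuang, *Neural thermodynamics: Entropic forces in deep and universal representation learning*, NeurIPS (2025), arXiv:2505.12387.

[8] K. Liu, *The one-step symmetry defect of stochastic gradient descent: Where noise-only diffusion misleads*, arXiv:2612.06810.

[9] A. Varre, M. Sagitova and N. Flammarion, *SGD vs GD: Rank deficiency in linear networks*, NeurIPS (2024).

[10] G. Corlouer, A. Semler, A. Strang and A. Gietelink Oldenziel, *Stochastic gradient descent in the saddle-to-saddle regime of deep linear networks*, arXiv:2604.06366.

[11] H.-S. Kim and S. Lee, *Gradient descent with large step size restores symmetry in deep linear networks with multi-pathway*, arXiv:2606.05219.

[12] B. Woodworth et al., *Kernel and rich regimes in overparametrized models*, COLT (2020).

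[13] S. Pesme, L. Pillaud-Vivien and N. Flammarion, *Implicit bias of SGD for diagonal linear networks: A provable benefit of stochasticity*, NeurIPS (2021).

[14] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I*, 2nd ed. (Springer, 2001), Chs. 6–7.

[15] O. Kallenberg, *Foundations of Modern Probability*, 2nd ed. (Springer, 2002).

[16] D. W. Stroock and S. R. S. Varadhan, *On the support of diffusion processes with applications to the strong maximum principle*, Proc. Sixth Berkeley Symp. Math. Statist. Probab., Vol. III (1972).
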